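# An $O(\log\log n)$-Approximation for Robust Matroid Clustering under Every Symmetric Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ clients and a set of candidate centers in a metric space, a matroid on the candidates, and an integer $z$, the Robust Matroid Center problem asks for an independent set that minimizes the largest client-to-center distance after $z$ outliers are discarded. We replace the maximum with an arbitrary monotone symmetric norm of the $n-z$ remaining distances. We give a deterministic polynomial-time $O(\log\log n)$-approximation for every metric, every matroid given by an independence oracle, and every such norm given by an evaluation oracle. Neither the matroid constraint nor the outlier bound is violated. For $\ell_p$ norms and ordered norms, the ratio of the same algorithm is an absolute constant. The guarantees carry over to a knapsack constraint if the budget may be exceeded by a factor $1+\epsilon$, for fixed $\epsilon>0$. We also obtain an $O(\log\log n)$-approximation for minimum-norm bipartite perfect matching.

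## 1 Introduction

A center-based clustering problem is specified by three choices: which sets of centers are allowed, which points may be ignored, and how the distances of the other points are aggregated. Matroids give a general answer to the first question, covering cardinality bounds and per-category quotas. A budget of $z$ outliers is the standard answer to the second. For the third, monotone symmetric norms cover the center, median and means objectives, the sum of the few largest distances, and any maximum or positive combination of these.

The *Robust Matroid Center* (RMC) problem combines the first two features with the $\ell_\infty$ norm. Pietracaprina, Pucci and Soldà [20] solve it on large inputs of low doubling dimension by extracting a coreset and passing it to a sequential algorithm. To apply this plan to other objectives one first needs the sequential algorithm. This paper provides one for all monotone symmetric norms at once.

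### 1.1 Previous work

RMC was introduced in [9] and has polynomial-time 3-approximations [5, 14]. For other objectives, the matroid constraint and the outliers have mostly been treated separately. Constant ratios are known for matroid median [16, 17], and for $k$-median and $k$-means with outliers [10, 15, 17]. Deng and Zhang [12] treat ordered norms with either outliers or a matroid. For matroid median with outliers, Agrawal et al. [1] give an approximation algorithm whose running time is exponential in the rank and in $z$.

For arbitrary monotone symmetric norms, Chakrabarty and Swamy [6] obtain a constant ratio under a cardinality constraint and without outliers. A matroid adds a new difficulty even when $z=0$, because the problem then contains minimum-norm bipartite perfect matching. Chen, Li, Rabani and Zhang [11] show that the natural linear relaxation of that problem has a large integrality gap, and they obtain a constant ratio only for nearly perfect matchings. They also give an $O(\log\log n)$-approximation for minimum-norm $s$–$t$ path.

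We know of no published polynomial-time algorithm with a polylogarithmic ratio that combines a general matroid, exactly $z$ outliers and a general norm.

### 1.2 Our contribution

Our main result (Theorem 5.1) is a deterministic polynomial-time algorithm that lists polynomially many independent sets without looking at the norm. For every monotone symmetric norm, the best set in the list is an $O(\log\log n)$-approximation. For $\ell_p$ norms and ordered norms it is an $O(1)$-approximation. The metric and the matroid are arbitrary. The constants and the degree of the polynomial are large, and we do not optimize them.

As in [6, 11], the norm is reduced to $L=O(\log n)$ constraints, each limiting the number of clients left uncovered at some radius. Three ideas allow us to approximate all of them together.

1. **A flow summary of the metric.** We link greedy partitions, one per scale, into a network. Coverage at each scale becomes a linear function of a flow, so an exchange of centers becomes a cycle with additive effects. The single-scale partition is due to [8], in the form given in [2].
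2. **Random counters.** We need a cycle that does little damage to each of the $L$ constraints, but tracking the damage exactly takes quasi-polynomial time. We track it with probabilistic counters, in the spirit of Morris [18], and solve the resulting one-player game exactly. A supermartingale shows that the player gains little by adapting to the counters. Progress is measured by an exponential potential, as in online load balancing [3].
3. **A dichotomy for the outliers.** We lower the number of uncovered clients in stages. Either some cycle decreases the potential, or many clients that the optimum discards are cheap to keep. In the second case, a separate procedure uses this surplus to cover exactly the required number.

Section 2 contains definitions and two tools on matroids. Section 3 builds the flow summary. Section 4 presents and analyzes the strategy, and Section 5 derives the approximation ratios. Section 6 closes with open problems.

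## 2 Preliminaries

### 2.1 Matroids

Let $M=(F,I)$ be a matroid of rank $k\ge1$ on a set $F$ of *facilities*, given by an independence oracle. Additional centers never hurt, so we consider only bases. We delete the loops and give each facility a *twin*, that is, a parallel copy at the same location. By passing to twins, any base can be made disjoint from any other given base. We use two classical facts.

- **(M1)** [4] For disjoint bases $S$ and $O$ there is a bijection $\sigma:S\to O$ such that $S-s+\sigma(s)$ is a base for every $s\in S$.
- **(M2)** [13] Fix disjoint pairs of facilities, and fix some other coordinates to 0 or 1. The points of the base polytope that respect these values and sum to 1 on every pair form a face of a matroid intersection polytope. This face is integral, and a vertex maximizing a linear function can be found in polynomial time.

The next lemma is a form of Murota's multiple exchange property [19]. We include a direct proof.

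**Lemma 2.1.** *Let $X,O$ be disjoint bases and let $w$ be a weight function on $X\cup O$. Fix disjoint pairs, each with one element in $X$ and one in $O$, and partition the unpaired elements of $X$ into $X_1$ and $X_2$. Then there is a base $Y\subseteq X\cup O$ that contains exactly one element of each pair, contains $X_1$ or $X_2$, and has $w(Y)\ge (w(X)+w(O))/2$.*

*Proof.* Let $\phi(w)$ be the maximum weight of a base in $X\cup O$. For $w\geq0$ we have $\phi(w)=\int_0^\infty \mathrm{rank}\{v:w(v)>t\}\,dt$. Hence $\phi(w)+\phi(w')\ge\phi(w\vee w')+\phi(w\wedge w')$, and by shifting this holds for all real weights.

For $e\in\{1,2\}$, let $v_e$ be the maximum weight of a base that contains $X_e$ and exactly one element of each pair. By (M2) and Lagrangian duality, $v_e=\phi(w+p_e)-c_e$. Here $p_e$ is constant on each pair, nonnegative on $X_e$ and zero elsewhere, and $c_e$ is the sum of its values with each pair counted once. Then
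$$\phi(w+p_1)+\phi(w+p_2)\ge (w+p_1\vee p_2)(X)+(w+p_1\wedge p_2)(O)=w(X)+w(O)+c_1+c_2 .$$
So $v_1+v_2\ge w(X)+w(O)$. ∎

### 2.2 Definition of the problem

Let $V$ be a set of $n$ *clients* and let $d$ be a metric on $V\cup F$, with co-located points allowed. The setting of [20] is $F=V$. Given $0\le z<n$, put $m=n-z$. For $S\subseteq F$, let $x_1(S)\ge\dots\ge x_m(S)$ be the $m$ smallest of the distances $d(c,S)$, $c\in V$.

**Definition.** Given a monotone symmetric norm $\|\cdot\|$ on $\mathbb R^m$, the **Robust Matroid Norm (RMN) problem** asks for $S\in I$ minimizing $\mathrm{cost}(S)=\|x(S)\|$.

An *ordered $\ell_p$ norm* has the form $(\sum_q\omega_q x_q^p)^{1/p}$, where $x$ is sorted as above, $p\ge1$, $\omega_1\ge\dots\ge\omega_m\ge0$ and $\omega_1>0$. This class contains the $\ell_p$ norms and the ordered norms.

Let $N(S,r)$ be the number of clients within distance $r$ of $S$. The *deficit* $\delta(S,r)=(m-N(S,r))_+$ is the number of entries of $x(S)$ that exceed $r$. We treat exponentials as exact. Every test on them either has an inverse-polynomial margin or can be given one, so polynomial precision suffices.

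### 2.3 Exchange graphs

An *exchange graph* for a base $S$ is a directed multigraph whose nodes include the facilities, called *terminals*. It has an *exchange arc* $s\to o$ whenever $s\in S$, $o\notin S$ and $S-s+o$ is a base. No other arc leaves a terminal in $S$ or enters a terminal outside $S$. Each arc $e$ has a *gain* $g(e)\in\mathbb R$ and a *damage* $a(e)\in\mathbb R_{\ge0}^L$. Both are zero on exchange arcs and add up along walks.

Removing the exchange arcs cuts a simple cycle into *segments*, each leading from a terminal outside $S$ to a terminal in $S$. A cycle without exchange arcs counts as one segment. A *move* is a set of segments of one simple cycle such that adding their first terminals to $S$ and removing their last terminals gives a base. For weights $y\in\mathbb R^L_{\ge0}$, put
$$D(a)=\sum_j y_j\,(e^{a_j/4}-1).$$

**Lemma 2.2.** *Let $H$ be an exchange graph with $h$ nodes and gains in $[-\Lambda,\Lambda]$, and let $\varepsilon\in(0,1]$. Suppose that some simple cycle $\pi$ has $a(\pi)\le1$ in every coordinate and*
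$$\min\{g(\pi),9\}\ge 2\langle y,a(\pi)\rangle+\varepsilon .$$
*Then, in deterministic time $2^{O(L)}\mathrm{poly}(|H|,\Lambda,1/\varepsilon)$, one can find a move whose gain $g$ and damage $a$ satisfy $D(a)\le9$ and $g\ge D(a)+\varepsilon/(2h^2)$.*

We call such a move *improving*.

*Proof.* Delete the arcs with a damage coordinate above 1, and round the gains down to multiples of $\varepsilon/(4h)$.

*The game.* A player picks a start node and walks for at most $h$ steps. There are counters $Z_j$, initially zero. When an arc $e$ is traversed, each $Z_j$ is incremented independently with probability $a_j(e)$. The game ends when the player stops, or by force as soon as $\sum_jZ_j\ge3L$. Let $\omega$ be the walk. The reward $R$ is $\min\{g(\omega),9\}$ if the player stops voluntarily at the start node, and 0 otherwise. The payoff is
$$R-\tfrac12\sum_jy_j(2^{Z_j}-1).$$
A position consists of the start node, the current node, the number of steps, the gain so far and the counters. There are $2^{O(L)}$ counter vectors, so backward induction finds an optimal strategy within the time bound.

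*The game has positive value.* Suppose that the player follows $\pi$. By Markov's inequality, a forced end has probability at most $1/3$. Moreover $\mathbb E[2^{Z_j}]\le e^{a_j(\pi)}\le1+2a_j(\pi)$. The expected payoff is therefore at least
$$\tfrac23\left(2\langle y,a(\pi)\rangle+\tfrac34\varepsilon\right)-\langle y,a(\pi)\rangle\ge\varepsilon/2.$$

*The counters cannot be cheated.* Since $e^{p/2}(1-p/2)\le1$, the process $e^{a_j(\omega)/2}2^{-Z_j}$ is a supermartingale under any strategy. By the inequality of arithmetic and geometric means,
$$\mathbb E\big[e^{a_j(\omega)/4}\big]\le\tfrac12\,\mathbb E\big[e^{a_j(\omega)/2}2^{-Z_j}+2^{Z_j}\big]\le 1+\tfrac12\,\mathbb E\big[2^{Z_j}-1\big].$$
Thus the optimal strategy has $\mathbb E[R-D(a(\omega))]\ge\varepsilon/2$.

For each position, backward induction also computes the expected reward and the expectation of $e^{a_j/4}$ over the rest of the walk. The method of conditional expectations then yields a closed walk $\omega$ with $\min\{g(\omega),9\}\ge D(a(\omega))+\varepsilon/2$.

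*From the walk to a move.* Put $c_j=y_j(e^{a_j(\omega)/4}-1)/a_j(\omega)$, with $c_j=0$ if $a_j(\omega)=0$. Give each arc the *value* $g(e)-\langle c,a(e)\rangle$. The walk has value at least $\varepsilon/2$, so one of its simple cycles has value at least $\varepsilon/(2h)$. If this cycle has no exchange arc, it is our move.

Otherwise let $s_1\to o_1,\dots,s_q\to o_q$ be its exchange arcs, in cyclic order. The average of the bases $S-s_i+o_i$ has value $1/q$ on each $o_i$ and sums to 1 on each pair $\{o_i,s_{i+1}\}$. Give $o_i$ the value of its segment. By (M2), we find a move whose value is at least $1/q$ times that of the cycle.

In both cases the move has damage $a\le a(\omega)$. Hence $D(a)\le9$, and $D(a)\le\langle c,a\rangle$ by convexity. ∎

## 3 A flow summary of the metric

Fix $r_1>0$ and let $r_t=4^{t-1}r_1$. For each *level* $t\ge1$, form disjoint *parts* as follows. Choose a facility with the largest number of remaining clients within distance $r_t$. Make it the *center* of a part consisting of all remaining clients within distance $3r_t$, and remove these clients. Repeat until no facility has a remaining client within distance $r_t$.

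**Lemma 3.1** (cf. [2, 8]). *For every $S\subseteq F$, some facilities of $S$ can be matched to distinct level-$t$ centers at distance at most $4r_t$, so that the matched parts contain at least $N(S,r_t)$ clients.*

*Proof.* Scan the parts in their order of creation. Let $A$ be the set of clients that lie in no scanned part and are within $r_t$ of an unmatched facility of $S$. Initially $|A|=N(S,r_t)$, and at the end $A$ is empty.

Consider the next part $P$, and let $P^\circ$ be its clients within $r_t$ of its center. If $P\cap A=\emptyset$, skip $P$. If $P^\circ\cap A\ne\emptyset$, match $P$ to an unmatched $s$ within $r_t$ of a client of $P^\circ$. All remaining clients within $r_t$ of $s$ lie in $P$, so $A$ loses at most $|P|$ clients.

Otherwise, match $P$ to an unmatched $s$ within $r_t$ of a client of $P$. By the greedy choice, at most $|P^\circ|$ remaining clients are within $r_t$ of $s$. So $A$ loses at most $|P\setminus P^\circ|+|P^\circ|=|P|$ clients. ∎

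The *network of height $\tau$* has a terminal for each facility, a sink, and a node $(v,t)$ located at $v$ for each $v\in F$ and $0\le t\le\tau$. Its arcs are:

- a unit-capacity arc from terminal $v$ to $(v,0)$;
- an arc from $(v,t-1)$ to $(v',t)$ whenever $d(v,v')\le5r_t$;
- an arc from each $(v,\tau)$ to the sink.

If $v$ is the center of a level-$t$ part, then $(v,t)$ is split into two nodes, joined by an ordinary arc and by a unit-capacity *reward arc*. All other capacities are infinite.

A *routing* of $S$ is an integral flow that sends one unit from each terminal in $S$ to the sink. It *collects* the parts whose reward arcs it uses. Let $W_t(f)$ be the number of clients in the level-$t$ parts collected by a routing $f$.

**Lemma 3.2.**

1. *A directed path within levels $0,\dots,t$ has metric length at most $7r_t$. Hence a level-$t$ part collected by the unit of $s$ lies within $10r_t$ of $s$, and $W_t(f)\le N(S,10r_t)$.*
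2. *Every $S$ has a routing with $W_t(f)\ge N(S,r_t)$ for all $t$.*
3. *A routing of height $\tau$ can be extended in polynomial time to height $\tau+1$, with $W_{\tau+1}\ge W_\tau$.*

*Proof.* Point 1 follows from $\sum_{t'\le t}5r_{t'}<7r_t$. For Point 2, send the unit of $s$ at level $t$ to its center from Lemma 3.1, or to $s$ itself if it is unmatched. Each step has length at most $4r_{t-1}+4r_t=5r_t$. For Point 3, the centers of the collected level-$\tau$ parts have at least $W_\tau$ clients within $3r_\tau\le r_{\tau+1}$. Apply Lemma 3.1 to these centers, and let all other units stay in place. ∎

## 4 Flow-based strategy for the RMN problem

Let $b_j=m/2^j$ for $j=0,\dots,\ell$, where $\ell$ is the first index with $b_\ell<1/17$. Put $L=\ell+1=O(\log n)$ and $\kappa=260$. We are given levels $1\le t(0)\le\dots\le t(\ell)$, with radii $\rho_j=r_{t(j)}$, and *priorities* $\theta_j>0$ with $\sum_j\theta_j\le1$. This section proves the following theorem.

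**Theorem 4.1.** *Suppose that some base $O$ has $\delta(O,\rho_j)\le b_j$ for all $j$. Then, in time polynomial in $n$, $|F|$ and $t(\ell)$, one can find a base $S$ with $\delta(S,200\rho_\ell)=0$ and*
$$\sum_j\theta_j\exp\left(\frac{\delta(S,200\rho_j)}{64\kappa\, b_j}\right)\le21 .$$

### 4.1 States and potential

The algorithm runs in *stages* $i=0,1,\dots$. In stage $i$ we write $\tau=t(i)$, $r=\rho_i$ and $b=b_i$, and the index $j$ ranges over $0,\dots,i$. A base $S$ is *final* if $N(S,200r)\ge m$.

A *state* consists of a base $X$, a routing $f$ of $X$ of height $\tau$, and an integer $\mu\le W_\tau(f)$. We define
$$\Delta=m-\mu,\qquad u_j=(\mu-W_{t(j)}(f))_+,\qquad y_j=\theta_j\exp\frac{u_j}{32\kappa b_j},$$
$$E=\sum_jy_j,\qquad \Psi=E+\frac\Delta b .$$
Thus $\Delta$ is the number of clients still missing, and $u_j$ measures how far coverage at level $t(j)$ lags behind $\mu$. The algorithm maintains $\Psi\le17$ and $E\le26$.

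If $X$ is not final, then $W_\tau(f)<m$, and we raise $\mu$ to $W_\tau(f)$. This does not increase $\Psi$: along the way $E\le\Psi\le17$, so the derivative of $\Psi$ in $\mu$ is at most $E/(32\kappa b)-1/b<0$.

In the next two subsections, $X$ is not final and $\mu=W_\tau(f)$. In particular $1\le\Delta\le17b$. Let $J$ be the set of the $\mu$ clients in the collected level-$\tau$ parts. For $c\in J$, let $s(c)$ be a nearest facility of $X$, so that $d(c,s(c))\le10r$. Since $X$ is not final,

$$\text{fewer than $\Delta$ clients outside $J$ are within $200r$ of $X$.}\tag{1}$$

Call $s\in X$ *isolated* if $d(s,X-s)>50r$.

The following objects appear only in the analysis. Take $O$ disjoint from $X$. Among the $m$ clients nearest to $O$, let $J^*$ be those within distance $r$ of $O$. Assign each of them to a nearest facility of $O$, and let $\nu_o$ be the number assigned to $o$. Then

$$|J^*|\ge m-b,\quad\text{and at most $b_j$ clients of $J^*$ are farther than $\rho_j$ from $O$.}\tag{2}$$

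Let $U$ be the set of isolated $s\in X$ with $d(s,O)>50r$, and put
$$Q=\{c\in J\setminus J^*: s(c)\notin U\},\qquad \gamma=\lceil187b\rceil\le204b .$$
The clients of $Q$ are not in $J^*$, but they stay within $O(r)$ of a facility in $X\cup O$ even if $s(c)$ is removed. Our dichotomy is whether $|Q|<\gamma$. Lemma 2.2 is always invoked with $\varepsilon=1/(3q_0)$, where $q_0=7k(\tau+1)$.

### 4.2 The descent step

We build an exchange graph $H_s$ for each isolated $s\in X$, and one more for $s=\bot$, where $X-\bot=X$. The path of an isolated $s$ shares only the sink with the other paths of $f$. Let $w_t(s)$ be the size of the level-$t$ part that it collects, or 0 if there is none.

The graph $H_s$ has the terminals, the sink, and the nodes located within $35r$ of $X-s$. It contains the exchange arcs and the residual arcs of $f$ among these nodes. It also contains:

- a *far arc* $o\to\text{sink}$ for each facility $o$ with $d(o,X)>28r$ and each integer $\nu\in[0,N(o,r)]$;
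- if $s\ne\bot$, a *drop arc* $\text{sink}\to s$.

Each arc has a profit and, for each $j$, a harm and a relief. These are zero except in the table below, where $w$ is the size of the part and $[\cdot]$ is an indicator.

| arc | profit | $\mathrm{harm}_j$ | $\mathrm{relief}_j$ |
|---|---|---|---|
| forward reward arc, level $t$ | $w[t=\tau]$ | $w[t=\tau]$ | $w[t=t(j)]$ |
| backward reward arc, level $t$ | $-w[t=\tau]$ | $w[t=t(j)]$ | $0$ |
| far arc | $\nu$ | $(\nu-N(o,\rho_j))_+$ | $0$ |
| drop arc | $-w_\tau(s)$ | $(w_{t(j)}(s)-w_\tau(s))_+$ | $(w_\tau(s)-w_{t(j)}(s))_+$ |

The gain and the damage are
$$g=\frac{\mathrm{profit}}b+\sum_j\frac{y_j-\theta_j}{u_j+\Delta}\,\mathrm{relief}_j,\qquad a_j=\frac{\mathrm{harm}_j}{8\kappa b_j}.$$
The descent step applies Lemma 2.2 to every $H_s$, with the weights $y_j$.

**Lemma 4.2.** *A move in $H_s$ yields a state with $\Psi'\le\Psi-g+D(a)$ and $E'\le E+D(a)$.*

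*Proof.* Push one unit along the residual arcs of the move. If the drop arc is used, delete the path of $s$, whose nodes other than the terminal and the sink lie outside $H_s$. If a far arc is used, add the routing of $\{o\}$ from Lemma 3.2(2).

In the last case, no other arc of the simple cycle enters the sink. Hence every maximal run of forward arcs ends at a node used by $f$, and so lies within $14r$ of $X$. The path of $o$ stays farther than $21r$ from $X$. We therefore obtain a valid routing $f'$ of the new base.

Set $\mu'=\mu+\mathrm{profit}$. Inspecting the table gives $\mu'\le W_\tau(f')$ and
$$u_j'\le(u_j-\mathrm{relief}_j)_++\mathrm{harm}_j .$$

The relief counts distinct clients that are within $38r$ of $X$ and in no level-$t(j)$ part collected by $f$. Indeed, those counted by forward arcs are within $38r$ of $X-s$, while those counted by the drop arc are within $10r$ of the isolated facility $s$. As $X$ is not final,
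$$\mathrm{relief}_j\le m-W_{t(j)}(f)\le u_j+\Delta.$$

The function $x\mapsto\theta_j\exp((u_j-x)_+/(32\kappa b_j))$ is convex. It equals $y_j$ at $x=0$ and $\theta_j$ at $x=u_j+\Delta$. Therefore
$$y_j'\le y_je^{a_j/4}-\frac{y_j-\theta_j}{u_j+\Delta}\,\mathrm{relief}_j .$$
Summing over $j$ proves both claims. ∎

**Lemma 4.3.** *If $\Psi\ge8$ and $|Q|<\gamma$, the descent step finds an improving move.*

*Proof.* Let $O_1$ be the set of facilities of $O$ within $28r$ of $X$. They are all within $28r$ of $X\setminus U$. Let $f^*$ be the routing of $O_1$ from Lemma 3.2(2), and let $f_U$ be $f$ without the paths of $U$. Form a multigraph from:

- the residual arcs of $f^*-f_U$, with multiplicity;
- the far arc with parameter $\nu_o$, for each $o\in O\setminus O_1$;
- the drop arcs of $U$;
- the exchange arcs given by (M1).

Every node has equal in-degree and out-degree, so the multigraph splits into at most $q_0$ simple cycles. Each cycle visits the sink at most once, and so contains at most one drop arc. The nodes of $f^*$ and $f_U$ lie within $35r$ of $X\setminus U$ and avoid the paths of $U$. Hence each cycle belongs to some $H_s$. We now bound the totals over all cycles.

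*Profit.* The total is $W_\tau(f^*)+\sum_{o\notin O_1}\nu_o-\mu\ge|J^*|-\mu\ge\Delta-b$.

*Harm.* Let $Z$ be the set of clients within $38r$ of $X\setminus U$. It contains all parts collected by $f^*$ or $f_U$. We claim that
$$|Z|-W_{t(j)}(f^*)\le\Delta+b_j+\gamma .\tag{3}$$
The left side is at most the number of $c\in Z$ with $d(c,O_1)>\rho_j$. By (1), fewer than $\Delta$ of these lie outside $J$. A client of $J\cap J^*$ is assigned to a facility within $11r$ of $X$, which is in $O_1$. By (2), at most $b_j$ such clients are counted. Finally, a client $c\in Z\cap J$ has $d(s(c),X\setminus U)\le48r$, so $s(c)\notin U$. If $c\notin J^*$, then $c\in Q$. This proves (3).

The backward reward arcs at level $t(j)$ belong to parts inside $Z$ that $f^*$ does not collect, so (3) bounds their harm. The far arcs contribute at most $b_j$, by (2). The forward reward arcs and the drop arcs each contribute at most $\Delta$, by (1). The total harm is thus at most $2b_j+3\Delta+\gamma\le\kappa b_j$, and the total damage is at most $1/8$ in each coordinate.

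*Relief.* The total is at least
$$W_{t(j)}(f^*)-W_{t(j)}(f_U)+\sum_{s\in U}\big(w_\tau(s)-w_{t(j)}(s)\big)=\big(\mu-W_{t(j)}(f)\big)-\big(W_\tau(f_U)-W_{t(j)}(f^*)\big).$$
Since $W_\tau(f_U)\le|Z|$, inequality (3) shows that the total relief is at least $(u_j-\kappa b_j)_+$.

*Conclusion.* If $u_j\ge3\kappa b_j$, the total relief is at least $(u_j+\Delta)/2$. Otherwise $y_j<1.1\,\theta_j$. The total gain is therefore at least $\Delta/b-1+(E-1.1)/2$. The sum of $2\langle y,a(\pi)\rangle$ over the cycles is at most $E/4$. The difference is at least $\Psi/4-1.55>1/3$.

Hence some cycle has $g(\pi)\ge2\langle y,a(\pi)\rangle+\varepsilon$. Since $E/4+\varepsilon\le9$, Lemma 2.2 applies. ∎

### 4.3 The completion procedure

When $|Q|\ge\gamma$, we abandon the routing and reach a final base directly. All distances are measured from fixed anchors, so that errors do not compound over the steps.

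For $s\in X$, put $\lambda_s=d(s,X-s)$ and $C_s=\{c\in J:s(c)=s\}$. Join each $s$ to its nearest neighbor in $X$, breaking ties by a fixed order on pairs. This gives a forest, which we 2-color, as in the rounding of [7]. One color is declared *closable*, and the procedure is run for both choices.

A *cell* consists of an *anchor* and a set of clients. The *original* cells are the pairs $(s,C_s)$. A *new* cell may be created at a facility $o$ that is farther than $70r$ from $X$ and farther than $10r$ from the anchors of the existing new cells. Its anchor is $o$, and its clients are the $\nu$ clients nearest to $o$, for some $\nu\le N(o,r)$. Distinct cells have disjoint client sets.

Each cell has an *option*, which specifies a number $e$ of its clients to be *served* and a *reach*.

- An *open* cell owns a facility $v$, and its reach is the distance from the anchor to $v$. For an original cell, the reach must be 0, or both less than $\lambda_s/2$ and at most $50r$. For a new cell, it must be at most $2r$.
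- A *closed* cell owns no facility and has reach $3\lambda_s/2$. Only original cells of the closable color may be closed. If $\lambda_s>100r$, then $e$ must be 0.

A *configuration* is a base $S$ together with an option for each cell, such that the open cells own distinct facilities of $S$. The other facilities of $S$ are *idle*. The nearest neighbor $s'$ of a closed anchor $s$ is open and has $\lambda_{s'}\le\lambda_s$. Hence every anchor with $e>0$ is within its reach of $S$, and all served clients are within $160r$ of $S$. Initially $S=X$, and each cell is open at its anchor and serves all its clients.

Let $\mathrm{bad}_j$ be the number of clients of a cell that are farther than $10\rho_j$ from its anchor. By Lemma 3.2(1) and (1), these numbers sum to at most $u_j+\Delta$ over the original cells. We charge harm as follows.

- Adopting an option has harm $(e-\mathrm{bad}_j)_+$ if its reach exceeds $33\rho_j$, and 0 otherwise.
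- Creating a cell, open at its anchor and serving all its clients, has harm $\mathrm{bad}_j$.

Let $h_j$ be the total harm incurred so far. At all times, at most $u_j+\Delta+h_j$ served clients are farther than $43\rho_j$ from $S$.

The exchange graph of a configuration has the terminals and a sink. Besides the exchange arcs, it has one arc for each of the following changes: a cell adopts an option, a new cell is created or deleted, or an idle facility is added or removed. A facility brought in by a change must lie outside $S$. The arc leaves the facility brought in and enters the facility released, with the sink standing in when either is absent. A simple cycle changes each cell at most once and creates at most one cell. Thus every move yields a configuration.

The profit of an arc is the change in the number of served clients. We set
$$g=\frac{3\cdot\mathrm{profit}}{17b},\qquad a_j=\frac{\mathrm{harm}_j}{\kappa b_j},\qquad \hat y_j=\theta_j\exp\frac{h_j}{4\kappa b_j}.$$
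The procedure applies improving moves, with the weights $\hat y_j$, until $S$ is final or none is found.

**Lemma 4.4.** *The procedure makes at most $\Delta$ moves. If it reaches a final base $S$, then $\delta(S,43\rho_j)\le u_j+2\Delta+h_j$ and $\sum_j\hat y_j\le13$. If $|Q|\ge\gamma$, it reaches a final base for one of the two colors.*

*Proof.* An improving move has profit at least 1, and it increases $\sum_j\hat y_j$ by $D(a)\le\min\{g,9\}$. While $S$ is not final, the accumulated profit is less than $\Delta\le17b$, so $\sum_j\hat y_j\le4$. At least $\mu$ clients are served at all times. This proves the first two claims.

*A target.* Assume $|Q|\ge\gamma$. Let $K$ consist of $J\cap J^*$ and exactly $\gamma$ clients of $Q$. Pair $s\in X$ with its nearest facility in $O$ if $d(s,O)<\lambda_s/2$ and $d(s,O)\le50r$. These pairs are disjoint.

Let $O_2$ be the set of facilities of $O$ farther than $70r$ from $X$. Define $w(s)=|C_s\setminus K|$ on $X$, $w(o)=\nu_o$ on $O_2$, and $w=0$ on the rest of $O$. Then $|K|+w(X)=\mu$. By (1), fewer than $\Delta$ clients of $J^*\setminus J$ are assigned to facilities outside $O_2$. Hence
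$$|K|+w(O)\ge|J^*|+\gamma-\Delta\ge\mu+\gamma-b.$$
Apply Lemma 2.1, partitioning the unpaired anchors by color. We obtain a base $Y$ that contains all unpaired anchors of one color and satisfies
$$|K|+w(Y)\ge\mu+(\gamma-b)/2.$$
Consider the run in which the other color is closable.

Give each original cell a *target option*. If $s\in Y$, the cell is open at $s$ and serves all of $C_s$. Otherwise it serves $|C_s\cap K|$ clients, and it is open at the partner of $s$ if $s$ is paired and closed if not.

The closed options are legal. If $C_s\cap K\ne\emptyset$, then $s\notin U$, and an unpaired $s\notin U$ has $\lambda_s\le100r$. Also, if $C_s$ meets $J^*$, then $d(s,O)\le11r$, and the target reach is at most $3d(s,O)$.

*Cycles towards the target.* Consider any non-final configuration of this run, and use twins to make $Y$ disjoint from $S$. Take the following arcs.

- Each original cell adopts its target option.
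- A new cell whose anchor is within $2r$ of $Y\cap O_2$ opens at the nearest such facility. It serves as many clients as it has in common with those assigned to $Y\cap O_2$. Distinct new cells use distinct facilities, since their anchors are more than $10r$ apart. All other new cells are deleted.
- Each $o\in Y\cap O_2$ farther than $10r$ from all new anchors creates a cell with $\nu_o$ clients.
- The remaining facilities of $Y$ are added as idle, and the idle facilities of $S$ are removed.

Together with the exchange arcs from (M1), these arcs split into at most $q_0$ simple cycles.

A client assigned to some $o\in Y\cap O_2$ goes uncounted only if it lies in no cell and $o$ is within $10r$ of a new anchor. Such a client is unserved and within $13r$ of $S$. Since $S$ is not final and serves at least $\mu$ clients, there are fewer than $\Delta$ of them. Fewer than $m$ clients are currently served, so the total profit is at least
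$$|K|+w(Y)-\Delta-m\ge(\gamma-b)/2-2\Delta\ge51b .$$
The total gain is therefore at least 9.

We now bound the harm. Suppose that an adopted option has reach above $33\rho_j$, and let $c\in J^*$ be a client counted in it. The reach is at most three times the distance from the anchor to the facility to which $c$ is assigned. So either $c$ is counted in $\mathrm{bad}_j$, or $d(c,O)>\rho_j$. Likewise, the harm of a creation at $o$ is at most the number of clients assigned to $o$ that are farther than $\rho_j$ from it. No client is charged twice. By (2), the total harm is at most $b_j+\gamma\le\kappa b_j$.

The total damage is thus at most 1 in each coordinate, and the sum of $2\langle\hat y,a(\pi)\rangle$ over the cycles is at most 8. Some cycle satisfies the hypothesis of Lemma 2.2, so the procedure does not get stuck. ∎

### 4.4 The algorithm

Start in stage 0 with any base, any routing and $\mu=0$, so that $\Psi\le2$. Repeat the following steps.

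1. If $X$ is final, return it. Otherwise set $\mu=W_\tau(f)$.
2. If $\Psi<8$, pass to the next stage, extend $f$ by Lemma 3.2(3), and go to Step 1.
3. If the descent step finds an improving move, apply it and go to Step 1.
4. Run the completion procedure for both colors, return a final base if one is reached, and stop.

*Proof of Theorem 4.1.* Step 2 doubles $\Delta/b$ and adds a term $\theta_{i+1}\le1$ to $E$, so it preserves the invariants. By Lemma 4.2, Step 3 decreases $\Psi$ by an inverse polynomial and leaves $E\le17+9$.

In stage $\ell$ we have $\Delta\le17b_\ell<1$, so $X$ is final and no later stage is entered. The gains are polynomially bounded and $2^{O(L)}=n^{O(1)}$. Hence the running time is polynomial, whether or not $O$ exists. If Step 4 is reached, then $|Q|\ge\gamma$ by Lemma 4.3, and it succeeds by Lemma 4.4.

Let $S$ be returned in stage $i$. Then $\delta(S,200\rho_j)=0$ for $j\ge i$. For $j\le i$,
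$$\delta(S,200\rho_j)\le u_j+h_j+34b_j .$$
If $S$ is returned in Step 4, this is Lemma 4.4. If it is returned in Step 1, it holds with $h_j=0$ by Lemma 3.2(1). By convexity,
$$\theta_j\exp\left(\frac{\delta(S,200\rho_j)}{64\kappa b_j}\right)\le1.01\cdot\frac{y_j+\hat y_j}{2}.$$
The sum over all indices is at most $1.01\cdot(26+13)/2+1<21$. ∎

## 5 Approximation guarantees

**Theorem 5.1.** *There is a deterministic algorithm that, given the metric, an independence oracle and $z$, lists polynomially many bases in time polynomial in $n$ and $|F|$. For every monotone symmetric norm, the list contains an $O(\log\log n)$-approximate solution to RMN. For every ordered $\ell_p$ norm, it contains an $O(1)$-approximate solution, with a constant independent of $p$ and of the weights. Given an evaluation oracle for the norm, such a solution is found in polynomial time.*

*Proof.* Run the algorithm of Theorem 4.1 for every combination of:

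- $r_1=R/m$, where $R$ is a positive client-facility distance, or one value of $r_1$ below $1/200$ of every positive distance;
- a nondecreasing sequence of levels $t(j)\le1+\lceil\log_4m\rceil$;
- priorities that are positive multiples of $1/(2L)$ with sum at most 1.

There are $2^{O(L)}=n^{O(1)}$ sequences and priority vectors, so the list has polynomial size.

Fix a norm and an optimal base $O$. If $x_1(O)=0$, the small value of $r_1$ with all $t(j)=1$ gives a base of cost 0. Otherwise take $R=x_1(O)$, and let $\rho_j$ be the smallest radius $r_t$ with $\delta(O,r_t)\le b_j$. Then $\rho_0=r_1$, and
$$\rho_j>r_1\ \Longrightarrow\ \delta(O,\rho_j/4)>b_j .\tag{4}$$
Let $S$ be the base returned for these radii, and put $\xi_j=\delta(S,200\rho_j)/b_j$.

*Arbitrary norms.* Take $\theta_j=1/L$. Then $\xi_j\le B$ for all $j$, where $B=\lceil64\kappa\ln(21L)\rceil=O(\log\log n)$.

For $1\le q\le m$, let $j$ be the largest index with $2Bb_j\ge q$. Either $j=\ell$ or $Bb_j<q$. In both cases $\delta(S,200\rho_j)<q$, so $x_q(S)\le200\rho_j$. By (4),
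$$x_q(S)\le200\left(r_1+4\,x_{\lceil q/(2B)\rceil}(O)\right).$$
The vector with entries $x_{\lceil q/(2B)\rceil}(O)$ is a sum of $2B$ vectors, each dominated by a permutation of $x(O)$. The vector with all entries $r_1$ has norm at most $\|(R,0,\dots,0)\|\le\mathrm{cost}(O)$. Therefore
$$\mathrm{cost}(S)\le200(8B+1)\,\mathrm{cost}(O).$$

*Ordered $\ell_p$ norms.* Let $\Omega$ be the concave piecewise linear function with $\Omega(q)=\omega_1+\dots+\omega_q$ for integers $0\le q\le m$. For every base $S'$,
$$\mathrm{cost}(S')^p=\int_0^\infty\Omega(\delta(S',r))\,d(r^p).$$
Put $\alpha_j=(\rho_{j+1}^p-\rho_j^p)\,\Omega(b_j)$ for $j<\ell$, $\alpha_\ell=0$, and $A=\sum_j\alpha_j$. For $r\in[\rho_j,\rho_{j+1})$, (4) and concavity give $\Omega(b_j)\le2\Omega(\delta(O,r/4))$. Hence $A\le2\cdot4^p\,\mathrm{cost}(O)^p$.

Take $\theta_j=(1+\lfloor L\alpha_j/A\rfloor)/(2L)\ge\alpha_j/(2A)$, or any priorities if $A=0$. Since $\max\{1,\xi\}\le64\kappa\,e^{\xi/(64\kappa)}$, Theorem 4.1 gives $\sum_j\alpha_j\max\{1,\xi_j\}\le42\cdot64\kappa A$. By concavity again,
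$$\mathrm{cost}(S)^p\le200^p\Big(r_1^p\,\Omega(m)+\sum_j\alpha_j\max\{1,\xi_j\}\Big).$$
Finally $r_1^p\,\Omega(m)\le R^p\omega_1\le\mathrm{cost}(O)^p$. Taking $p$-th roots gives an absolute constant ratio. ∎

**Corollary 5.2.** *Replace the matroid with facility weights in $[0,1]$, and fix $\epsilon>0$. In polynomial time one can find a set of weight at most $1+\epsilon$ whose cost is within the ratios of Theorem 5.1 of the best set of weight at most 1.*

*Proof.* Let $\eta=\min\{\epsilon,1\}/4$. Facilities of weight at most $\eta/|F|$ are left unconstrained. Group the others into $C=O(\eta^{-1}\log(|F|/\eta))$ classes, where class $c$ has weights in $((1+\eta)^{-c},(1+\eta)^{1-c}]$.

Guess the weight $B_c$ that an optimal solution spends on each class, rounded up to a multiple of $\eta/C$. There are $2^{O(C/\eta)}$ guesses with $\sum_cB_c\le1+\eta$. Give class $c$ the capacity $\lfloor B_c(1+\eta)^c\rfloor$. For the right guess, the optimal solution is independent in this partition matroid. For every guess, each independent set weighs at most $\eta+(1+\eta)^2\le1+\epsilon$. Apply Theorem 5.1 to each guess. ∎

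**Corollary 5.3.** *Consider a bipartite graph with $n$ vertices on each side, nonnegative edge weights and at least one perfect matching. For any monotone symmetric norm given by an evaluation oracle, one can find in polynomial time a perfect matching whose weight vector has norm within $O(\log\log n)$ of the minimum.*

*Proof.* Create a client for each left vertex. For each edge, create a facility whose distance from the client of its left endpoint is the edge weight. This gives disjoint stars, which we place very far apart. Call a set of facilities independent if their right endpoints are distinct, and let $z=0$. An approximate solution must open a facility in every star. It is therefore a perfect matching, and its cost is the norm of its weight vector. ∎

## 6 Concluding remarks

We have not obtained a constant ratio for all norms. The factor $\log\log n$ enters at a single point, where the exponential average in Theorem 4.1 is converted into a bound on each of its $L$ terms. By the reduction in Corollary 5.3, removing this factor would also give a constant ratio for minimum-norm bipartite perfect matching.

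Two other questions remain. The first is whether the budget violation in Corollary 5.2 can be avoided, as it can for the $\ell_\infty$ norm [5]. The second concerns space: our algorithm is sequential and uses polynomial memory, and we do not know whether its guarantees can be matched within the MapReduce and Streaming memory bounds that [20] achieves for RMC.
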